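\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\soc}{\mathsf{soc}}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
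\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title[Conventional order on high-dimensional lattices]{Spin glass models with conventional order\\ on high-dimensional lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free energy of a convex mean-field spin glass with a conventional order parameter is a supremum over that parameter of an infimum over the overlap, as prescribed in \cite{BS} and proved in \cite{Chen}. We ask whether this formula extends to regular graphs of diverging degree. For bounded scalar spins with mean-field disorder and a ferromagnetic pair interaction on the graph, we characterize the graph sequences on which it holds for all models. On $\Z^d$, as $d\to\infty$, the limit is instead the formula with the supremum and the infimum \emph{exchanged}, and the two values can be arbitrarily far apart. We also put the disorder itself on the graph, and give a three-point spin distribution for which the Edwards--Anderson free energy on $\Z^d$ exceeds its Sherrington--Kirkpatrick value by a constant for all large $d$.
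\end{abstract}

\maketitle

\section{Introduction}

Mean-field models are usually regarded as descriptions of lattice models in infinite dimension. Consider a mean-field spin glass that has, besides the overlap parameter $\pi$, a \emph{conventional} order parameter $m$ such as the magnetization or the self-overlap. Following a prescription of Baldwin and Swingle \cite{BS}, Chen \cite{Chen} proved for convex models that the limit free energy has the form
\[
\sup_m\inf_\pi\mathcal P(\pi,m).
\]
The content of the prescription is the order of the two optimizations. We determine how much this order depends on the graph being complete.

First, we keep the disorder mean-field and move a ferromagnetic pair interaction to a regular graph of large degree. Without disorder, this has no effect on the limit. With disorder, the formula above is only a lower bound. The sharp upper bound is
\[
\inf_\pi\sup_m\mathcal P(\pi,m),
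\]
and this is the limit on $\Z^d$ as $d\to\infty$. The reason is that the lattice can be cut, at negligible cost, into regions with different values of $m$, while the disorder imposes one $\pi$ on all of them. Thus $m$ is allowed a mixed strategy, and the minimax theorem applies.

Second, we move the disorder to the lattice and add no other interaction. This is the Edwards--Anderson (EA) model, and its conventional order parameter is the self-overlap. We construct a spin distribution on three points for which the free energy does not converge, as $d\to\infty$, to that of the Sherrington--Kirkpatrick (SK) model with the same spins.

In this example, two small spin values form a nearly critical paramagnet, and the third value is large and costly. A large spin can gain energy by polarizing the paramagnet, or by interacting with other large spins. On the complete graph these gains exclude each other, because a positive density of large spins saturates the paramagnet, and neither gain covers the cost. On the lattice, large spins can be dense in a few layers and absent elsewhere. They then collect a part of each gain, and the total covers the cost.

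\subsection{Setting}

All graphs are finite, simple and regular, with positive degree. For a graph $\Gamma$ with vertex set $V$, we write $N=|V|$, denote the degree by $\Delta$, and let $A$ be the adjacency matrix divided by $\Delta$. So $\|A\|\le1$, $\tr A=0$ and $\tr A^2=N/\Delta$. We set
\[
\mathsf q(\Gamma)=\max_{S\subseteq V}\left\{\frac{\one_S\cdot A\one_S}{N}-\frac{|S|^2}{N^2}\right\}\ge0 .
\]
We write $\K_N$ for the complete graph, $\Gamma_1\times\Gamma_2$ for the Cartesian product, and $\Lambda^d$ for the $d$-th Cartesian power of a graph $\Lambda$. If $\Lambda$ is the cycle $C_\ell$, then $\Lambda^d$ is the nearest-neighbor torus. If $\Lambda=\K_2$, it is the hypercube.

Let $P_1$ be a nonzero finite measure with compact support in $\R$, and let $P_N=P_1^{\otimes N}$. Let $\xi(r)=\sum_{p\ge2}\beta_p^2r^p$ be a polynomial, and let $H_N$ be the centered Gaussian process on $\R^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. Let $h:\R\to\R^k$ be measurable and bounded on the support of $P_1$. We call $(P_1,\xi,h)$ a \emph{model}, and define
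\begin{equation}\label{e.Fsoc}
F^\soc(\Gamma)=\frac1N\E\log\int\exp\bigg(H_N(\sigma)-\frac N2\xi\Big(\frac{|\sigma|^2}{N}\Big)+\frac12\sum_{i,j\in V}A_{ij}\,h(\sigma_i)\cdot h(\sigma_j)\bigg)\d P_N(\sigma).
\end{equation}
The second term in the exponent is the self-overlap correction. With the Parisi-type functional $\sP^h$ and the set of paths $\Pi$ recalled in Section~\ref{s.functional}, put
\begin{gather*}
\mathcal P(\pi,m)=\inf_{x\in\R^k}\left\{\sP^h(\pi,x)-m\cdot x\right\}+\frac{|m|^2}2,\\
f_-=\sup_{m\in\R^k}\inf_{\pi\in\Pi}\mathcal P(\pi,m),\qquad f_+=\inf_{\pi\in\Pi}\sup_{m\in\R^k}\mathcal P(\pi,m).
\end{gather*}
Let $F^\soc_N$ be \eqref{e.Fsoc} with every $A_{ij}$ replaced by $1/N$. Then \cite[Theorem~1.1]{Chen}, with $G(m)=|m|^2/2$, states that
\begin{equation}\label{e.chen}
\lim_{N\to\infty}F_N^\soc=f_-.
\end{equation}

The EA model on $\Gamma$ is defined, with independent standard Gaussians $g_{ij}$ on the edges, by
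\[
H_\Gamma(\sigma)=\frac1{\sqrt\Delta}\sum_{\text{edges }\{i,j\}}g_{ij}\sigma_i\sigma_j,\qquad F^\EA(\Gamma)=\frac1N\E\log\int e^{H_\Gamma(\sigma)}\d P_N(\sigma).
\]
The temperature is absorbed in $P_1$. We set $F^\EA(\Z^d)=\limsup_{\ell\to\infty}F^\EA(C_\ell^d)$; the limit exists, but we do not need this. The SK value is
\[
f_\SK=\lim_{N\to\infty}F^\EA(\K_N).
\]
By \cite{Pan05} or \cite[Corollary~1.3]{Chen}, this limit exists and equals $f_-$ for $\xi(r)=r^2/2$ and $h(\tau)=\tau^2/\sqrt2$.

\subsection{Main results}

\begin{theorem}\label{t.exchange}
Let $(\Gamma_n)$ be regular graphs whose degrees tend to infinity.
\begin{enumerate}
\item For every model,
\[
f_-\le\liminf_{n\to\infty}F^\soc(\Gamma_n)\le\limsup_{n\to\infty}F^\soc(\Gamma_n)\le f_+ .
\]
\item We have $F^\soc(\Gamma_n)\to f_-$ for every model if and only if $\mathsf q(\Gamma_n)\to0$.
\item If $\Gamma_n=\Lambda_n^{d_n}$ with $d_n\to\infty$, then $F^\soc(\Gamma_n)\to f_+$ for every model.
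\item The difference $f_+-f_-$ is unbounded over models with $P_1$ uniform on $\{0,1\}$.
\end{enumerate}
\end{theorem}

The graphs $\Lambda_n$ in (3) are arbitrary. In particular, one may send the side of a torus to infinity before its dimension. The next result is uniform in the same way.

\begin{theorem}\label{t.EA}
Let $b=\sqrt{0.99}$ and
\begin{equation}\label{e.three}
P_1=\tfrac12\delta_{-b}+\tfrac12\delta_b+e^{-0.64L^2}\delta_L .
\end{equation}
There are constants $c>0$ and $L_0$ such that, for every $L\ge L_0$, there is $d_0$ with
\[
F^\EA(\Lambda^d)\ge f_\SK+c\qquad\text{for all $d\ge d_0$ and all regular graphs $\Lambda$.}
\]
In particular, $F^\EA(\Z^d)\ge f_\SK+c$ for all $d\ge d_0$.
\end{theorem}

Spin-flip symmetry does not restore convergence.

\begin{theorem}\label{t.sym}
There is a symmetric measure $P_1$ on four points for which $F^\EA(\Z^d)$ does not converge to $f_\SK$ as $d\to\infty$.
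\end{theorem}

The proof of Theorem~\ref{t.sym} shows that one of two candidate measures works. It does not determine the sign of the discrepancy.

\begin{remark}
The discrepancy in Theorem~\ref{t.EA} comes from the self-overlap. Suppose that we subtract $\frac12\E H_\Gamma(\sigma)^2$ from the Hamiltonian. For \eqref{e.three}, the resulting free energy on any regular graph is at most $e^{-0.64L^2}$, by Jensen's inequality. It is at least $-C/\Delta$, by restricting to the spins $\pm b$ and using Lemma~\ref{l.para} with $w=0$. So the corrected free energies asymptotically differ by at most $e^{-0.64L^2}$, whereas $c$ does not depend on $L$.
\end{remark}

\begin{remark}
If $\|A-N^{-1}\one\one^\intercal\|\to0$, Gaussian interpolation gives $F^\EA(\Gamma)\to f_\SK$ for every $P_1$. Hence the large-degree limit of the EA model depends on the geometry. This is not an effect of bipartiteness: Theorem~\ref{t.EA} includes $\Lambda=\K_\ell$ with $\ell\to\infty$, for which the least eigenvalue of $A$ tends to zero.
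\end{remark}

Theorem~\ref{t.exchange} is proved in Section~\ref{s.mf}. Theorems~\ref{t.EA} and~\ref{t.sym} are proved in Section~\ref{s.EA}, which can be read independently.

\subsection{Related works}

The closest works are \cite{Chen} and \cite{BS}. The latter lists the opposite order of optimization among the candidate prescriptions, rules it out for fully connected systems, and asks what happens beyond mean-field theory. Spins of variable length go back to \cite{GS}. Formulas with an outer supremum were proved in \cite{Pan05,Pan18} for the self-overlap and in \cite{WKChen} for the Curie--Weiss interaction. Since \cite{Chen}, Mattis interactions have been treated in \cite{CI}. The convexity of $\xi$ has been removed in \cite{BCHIM}, where the outermost optimization is again over a single-replica quantity, the empirical law of the spins. These results concern fully connected models. In \cite{Mourrat}, the self-overlap is shown to break the color symmetry of the Potts spin glass; our lower bounds exploit its variation in space.

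Each kind of order has been studied separately on other graphs. For ferromagnetic Ising and Potts models, the mean-field value is the limit on all regular graphs of diverging degree \cite{BM}. For Ising spin glasses, the SK value is the Kac limit for positive semi-definite kernels \cite{FT}. Its emergence from the Ising EA model in large dimension is the subject of the recent preprints \cite{EA1,EA2}, which we do not use. Theorems~\ref{t.EA} and~\ref{t.sym} show that such convergence cannot hold for general bounded spins.

Several tools are borrowed. The spectral net in Lemma~\ref{l.upper} follows \cite{BM}, and the splitting into phases in Lemma~\ref{l.lower} is in the spirit of \cite{LP}. The convexity argument in Lemma~\ref{l.minimax} is that of \cite{AC}. Lemma~\ref{l.para} uses the replica coupling of \cite{GT}. Proposition~\ref{p.layer} adapts to product graphs the rounding of Gaussian fields used on trees in \cite{CGHV,EMS}.

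\section{Proofs for mean-field disorder}\label{s.mf}

Fix a model. Let $R>0$ bound $|h|$ on the support of $P_1$, and let $\B$ be the closed ball of radius $R$ in $\R^k$. Constants in this section may depend on the model.

\subsection{Parisi-type functional}\label{s.functional}

One proof needs spins in $\R^D$, so we recall the functional in that generality. Elsewhere $D=1$. Let $\Pi$ be the set of left-continuous increasing paths from $[0,1]$ to the positive semi-definite $D\times D$ matrices. Let $\mathfrak R$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\mathfrak R$, let $w(\alpha)$ be a centered $\R^D$-valued Gaussian process with covariance $\nabla\xi(\pi(\alpha\wedge\alpha'))$. Then
\begin{equation}\label{e.parisi}
\begin{split}
\sP^h(\pi,x)={}&\E\log\iint\exp\Big(w(\alpha)\cdot\tau-\tfrac12\nabla\xi(\pi(1))\cdot\tau\tau^\intercal+x\cdot h(\tau)\Big)\d P_1(\tau)\,\d\mathfrak R(\alpha)\\
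&+\frac12\int_0^1\big(\pi(s)\cdot\nabla\xi(\pi(s))-\xi(\pi(s))\big)\d s .
\end{split}
\end{equation}
This is convex and $R$-Lipschitz in $x$. We use two standard properties of the first term; see \cite[Theorem~2.9]{PanBook} and \cite{CM}. For a step path, it is given by Parisi's recursion. It is also Lipschitz in $\nabla\xi\circ\pi$ for the $L^1$ norm, with a constant depending only on the support of $P_1$, and hence uniformly in $x$.

We also use \cite[Corollary~8.3]{CM}, as stated in \cite[(1.3)]{Chen}. Suppose that $H_N$ has covariance $N\xi(\sigma\sigma'^\intercal/N)$, where $\xi$ is smooth, invariant under transposition and zero at the origin. Suppose that $\xi$ is convex, and that $\xi$ and $\nabla\xi$ are increasing, on the positive semi-definite matrices. Then
\begin{equation}\label{e.CM}
\lim_{N\to\infty}\frac1N\E\log\int\exp\Big(H_N(\sigma)-\frac N2\xi\Big(\frac{\sigma\sigma^\intercal}N\Big)\Big)\d P_N(\sigma)=\inf_{\pi\in\Pi}\sP^h(\pi,0).
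\end{equation}
The references take $P_1$ supported in the unit ball. Any compact support reduces to this case by rescaling the spins.

\subsection{Preliminaries}

Set $\sQ(\pi,x)=\sP^h(\pi,x)-|x|^2/2$, and let $\mathcal M$ be the set of probability measures on $\B$.

\begin{lemma}\label{l.minimax}
We have
\[
f_-=\sup_{x\in\R^k}\inf_{\pi\in\Pi}\sQ(\pi,x),\qquad
f_+=\inf_{\pi\in\Pi}\sup_{x\in\R^k}\sQ(\pi,x)=\sup_{\mu\in\mathcal M}\inf_{\pi\in\Pi}\int\sQ(\pi,x)\,\d\mu(x).
\]
\end{lemma}

\begin{proof}
Every convex $\psi:\R^k\to\R$ satisfies
\[
\sup_m\inf_x\left\{\psi(x)-m\cdot x+|m|^2/2\right\}=\sup_x\left\{\psi(x)-|x|^2/2\right\}.
\]
For ``$\le$'' take $x=m$. For ``$\ge$'', given $x$, take $m$ to be a subgradient of $\psi$ at $x$. The first two identities follow by applying this to $\inf_\pi\sP^h(\pi,\cdot)$, which is convex by \cite[Lemma~2.2]{Chen}, and to $\sP^h(\pi,\cdot)$.

We turn to the last identity. Since $\sP^h(\pi,\cdot)$ is $R$-Lipschitz, the supremum over $x$ can be restricted to $\B$. By continuity, both infima can be restricted to step paths. We parametrize a step path by its law $\zeta$ under Lebesgue measure, so that $\zeta$ ranges over the convex set of finitely supported probability measures on $[0,\infty)$. We claim that $\sP^h(\pi,x)$ is convex in $\zeta$.

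The second term in \eqref{e.parisi} is linear in $\zeta$. For $\zeta$ supported in $[0,T]$, write $\zeta_s=\zeta([0,s])$. Parisi's recursion says that the first term is $U(0,0)$, where
\[
\partial_sU+\frac{\xi''(s)}2\left(\partial_y^2U+\zeta_s(\partial_yU)^2\right)=0,\qquad U(T,y)=\log\int e^{y\tau-\xi'(T)\tau^2/2+x\cdot h(\tau)}\d P_1(\tau).
\]
For a bounded progressively measurable control $v$, let $Y_0=0$ and $\d Y_s=\xi''(s)\zeta_sv_s\,\d s+\sqrt{\xi''(s)}\,\d W_s$, with $W$ a Brownian motion. It\^o's formula gives
\[
\E\Big[U(T,Y_T)-\frac12\int_0^T\xi''(s)\zeta_sv_s^2\,\d s\Big]=U(0,0)-\frac12\E\int_0^T\xi''(s)\zeta_s\big(v_s-\partial_yU(s,Y_s)\big)^2\d s .
\]
Since $\partial_yU$ is bounded and Lipschitz in $y$, the feedback control $v_s=\partial_yU(s,Y_s)$ is admissible. So $U(0,0)$ is the supremum of the left side over $v$. For fixed $v$, that side is convex in $\zeta$, because $Y_T$ is affine in $\zeta$ and $U(T,\cdot)$ is a convex function independent of $\zeta$. This proves the claim.

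Thus $\int\sQ\,\d\mu$ is convex in $\zeta$, and is affine and continuous in $\mu$ on the compact convex set $\mathcal M$. Fan's minimax theorem \cite{Fan}, which needs compactness in only one variable, concludes the proof.
\end{proof}

Next, we let the external field depend on the site. For $\bx=(x_i)\in(\R^k)^N$, write $\bh=(h(\sigma_i))_{i\le N}$ and
\[
\widetilde\cF_N(\bx)=\frac1N\log\int\exp\Big(H_N(\sigma)-\frac N2\xi\Big(\frac{|\sigma|^2}N\Big)+\bx\cdot\bh\Big)\d P_N(\sigma),\qquad \cF_N=\E\widetilde\cF_N .
\]

\begin{lemma}\label{l.fields}
For every $M<\infty$,
\[
\lim_{N\to\infty}\ \sup_{|\bx|^2\le MN}\bigg|\cF_N(\bx)-\inf_{\pi\in\Pi}\frac1N\sum_{i=1}^N\sP^h(\pi,x_i)\bigg|=0 .
\]
\end{lemma}

\begin{proof}
Both terms depend only on the empirical measure of $\bx$, and are $R$-Lipschitz in it for the Wasserstein distance $W_1$. Probability measures with second moment at most $M$ form a $W_1$-compact set, and each can be approximated by one of the form $K^{-1}\sum_{a\le K}\delta_{y_a}$. It therefore suffices to show that
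\begin{equation}\label{e.periodic}
\cF_N(\bx)\to\inf_{\pi\in\Pi}\frac1K\sum_{a=1}^K\sP^h(\pi,y_a)
\end{equation}
when $\bx$ repeats a fixed list $y_1,\dots,y_K$ periodically.

Adding one spin changes the covariance and the deterministic terms by bounded amounts. By Gaussian interpolation, it changes $N\cF_N$ by $O(1)$. So we may assume $N=Kn$. Group the spins into $n$ vectors in $\R^K$, each with reference measure $\bigotimes_a(e^{y_a\cdot h}P_1)$. The covariance function of this vector model is $\xi_K(z)=K\xi(\tr z/K)$, and \eqref{e.CM} applies to it.

Since $\nabla\xi_K(z)=\xi'(\tr z/K)\,\mathrm{Id}$, the coordinates of $w$ in \eqref{e.parisi} are independent. Parisi's recursion is additive over independent coordinates. Hence the functional of the vector model at a matrix path $\pi$ equals $\sum_a\sP^h(\tr\pi/K,y_a)$, first for step paths and then by continuity. Every scalar path has the form $\tr\pi/K$, so \eqref{e.periodic} follows.
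\end{proof}

\subsection{Upper and lower bounds}

Let $(\Gamma_n)$ be as in Theorem~\ref{t.exchange}. We omit $n$ from the notation for $V$, $N$, $\Delta$ and $A$.

\begin{lemma}\label{l.upper}
We have $\limsup_nF^\soc(\Gamma_n)\le f_+$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $E$ be the span of the eigenvectors of $A$ with eigenvalue greater than $\eta$. Then $\dim E\le N/(\Delta\eta^2)=o(N)$. If $\bh_E$ is the orthogonal projection of $\bh$ on $E^k$, then
\[
\bh\cdot A\bh\le|\bh_E|^2+\eta R^2N .
\]
Let $\mathcal N$ be an $\eta\sqrt N$-net of the ball of radius $R\sqrt N$ in $E^k$, with $|\mathcal N|\le(1+2R/\eta)^{k\dim E}=e^{o(N)}$. For $\bx\in E^k$, we have $|\bh_E|^2=2\bx\cdot\bh-|\bx|^2+|\bh_E-\bx|^2$. Therefore
\[
e^{\bh\cdot A\bh/2}\le e^{(\eta R^2+\eta^2)N/2}\sum_{\bx\in\mathcal N}e^{\bx\cdot\bh-|\bx|^2/2},
\]
and so
\[
F^\soc(\Gamma_n)\le\E\max_{\bx\in\mathcal N}\Big\{\widetilde\cF_N(\bx)-\frac{|\bx|^2}{2N}\Big\}+\frac{\eta R^2+\eta^2}2+o(1).
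\]
By Gaussian concentration \cite[Theorem~1.2]{PanBook}, each $\widetilde\cF_N(\bx)-\cF_N(\bx)$ is sub-Gaussian with variance parameter $O(1/N)$. Since $\log|\mathcal N|=o(N)$, replacing $\widetilde\cF_N$ by $\cF_N$ costs $o(1)$. By Lemmas~\ref{l.fields} and~\ref{l.minimax}, uniformly over $\bx\in\mathcal N$,
\[
\cF_N(\bx)-\frac{|\bx|^2}{2N}=\inf_{\pi\in\Pi}\frac1N\sum_i\sQ(\pi,x_i)+o(1)\le f_++o(1).
\]
It remains to send $\eta\to0$.
\end{proof}

We say that $(\Gamma_n)$ \emph{splits into $K$ parts} if $V$ can be partitioned into sets $V_1,\dots,V_K$ of sizes $N/K+o(N)$, so that a vanishing fraction of the edges join different parts.

\begin{lemma}\label{l.lower}
If $(\Gamma_n)$ splits into $K$ parts, then for all $y_1,\dots,y_K\in\R^k$,
\[
\liminf_{n\to\infty}F^\soc(\Gamma_n)\ge\inf_{\pi\in\Pi}\frac1K\sum_{a=1}^K\sQ(\pi,y_a).
\]
\end{lemma}

\begin{proof}
Set $x_i=y_a$ for $i\in V_a$, and let $\la\cdot\ra$ be the Gibbs measure of $\cF_N(\bx)$. By Jensen's inequality,
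\[
F^\soc(\Gamma_n)\ge\cF_N(\bx)+\frac1N\E\la\tfrac12\bh\cdot A\bh-\bx\cdot\bh\ra .
\]
Let $m_a$ be the average of $h(\sigma_i)$ over $V_a$. Under $\E\la\cdot\ra$, the spins in $V_a$ are exchangeable. So $\E\la h(\sigma_i)\cdot h(\sigma_j)\ra=\E\la|m_a|^2\ra+O(1/N)$ for distinct $i,j\in V_a$. Also $\sum_{i,j\in V_a}A_{ij}=N/K+o(N)$, and the entries of $A$ between different parts sum to $o(N)$. The last term in the display is therefore
\[
\frac1K\sum_a\E\la\tfrac12|m_a|^2-y_a\cdot m_a\ra+o(1)\ge-\frac1K\sum_a\frac{|y_a|^2}2+o(1).
\]
Lemma~\ref{l.fields} gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{t.exchange}}

Every sequence splits into one part. Hence (1) follows from Lemmas~\ref{l.minimax}, \ref{l.upper} and~\ref{l.lower}.

For (3), fix $K$ and let $j=\lfloor\sqrt{d_n}\rfloor$. Partition the vertices of $\Lambda_n^j$ into $K$ sets whose sizes differ by at most one, and partition $\Lambda_n^{d_n}$ according to the first $j$ coordinates. The parts have sizes within $2^{-j}N$ of $N/K$, and the fraction of edges that are cut is at most $j/d_n$. So Lemma~\ref{l.lower} applies for every $K$. Measures of the form $K^{-1}\sum_a\delta_{y_a}$ are $W_1$-dense in $\mathcal M$, and $\sQ(\pi,\cdot)$ is $2R$-Lipschitz on $\B$. The last identity in Lemma~\ref{l.minimax} now gives $\liminf_nF^\soc(\Gamma_n)\ge f_+$.

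For (2), let $A_0=A-N^{-1}\one\one^\intercal$. Given $w\in[0,1]^V$, put each $i$ in a random set $S$ independently with probability $w_i$. Then
\[
w\cdot A_0w\le\E[\one_S\cdot A_0\one_S]+\tfrac14\le N\mathsf q(\Gamma_n)+\tfrac14.
\]
Each of the $k$ components of $\bh$ has the form $R(2w-\one)$, and $A_0\one=0$. Hence $\bh\cdot A_0\bh\le kR^2(4N\mathsf q(\Gamma_n)+1)$. If $\mathsf q(\Gamma_n)\to0$, we get $F^\soc(\Gamma_n)\le F^\soc_N+o(1)$. By \eqref{e.chen} and (1), the limit is then $f_-$.

Conversely, take $P_1$ uniform on $\{0,1\}$, $\xi(r)=tr^2$ and $h(\tau)=\sqrt t\,\tau$. The two deterministic terms in $F_N^\soc$ cancel. Bounding the maximum of $2^N$ Gaussians of variance at most $tN$ gives $f_-\le\sqrt{2t\log2}$. On the other hand, keeping only $\sigma=\one_S$ in \eqref{e.Fsoc}, for the best $S$, gives
\[
F^\soc(\Gamma)\ge\frac t2\,\mathsf q(\Gamma)-\log2 .
\]
If $\limsup_n\mathsf q(\Gamma_n)>0$, then $F^\soc(\Gamma_n)$ does not tend to $f_-$ when $t$ is large. This proves (2).

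Finally, a half-cube shows that $\liminf_d\mathsf q(\K_2^d)\ge1/4$. For the same model, (1) yields $f_+-f_-\ge t/8-\log2-\sqrt{2t\log2}$, which proves (4).\qed

\section{Proofs for the Edwards--Anderson model}\label{s.EA}

\subsection{Preliminaries}

We treat two families of measures together. Let $\Sigma=\{0,1\}$ or $\Sigma=\{-1,0,1\}$, and let $\nu=|\Sigma|-1$. For $\kappa>0$, $L\ge1$ and $b^2=0.99$, take
\[
P_1=\tfrac12\delta_{-b}+\tfrac12\delta_b+e^{-\kappa L^2}\sum_{s\in\Sigma\setminus\{0\}}\delta_{sL}.
\]
A configuration can be written as $\sigma=Ls+b\eps$, where $s\in\Sigma^V$, and $\eps_i=\pm1$ if $s_i=0$ while $\eps_i=0$ otherwise. With $\Av$ denoting a uniform average over signs, the partition function is
\begin{equation}\label{e.Z}
Z=\sum_{s\in\Sigma^V}e^{L^2(H_\Gamma(s)-\kappa|s|^2)}\,W(s),\qquad W(s)=\Av_\eps e^{H_\Gamma(\sigma)-L^2H_\Gamma(s)}.
\end{equation}
The exponent in $W(s)$ involves only edges with an endpoint where $s$ vanishes. Hence
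\begin{equation}\label{e.var}
\E\big(H_\Gamma(\sigma)-L^2H_\Gamma(s)\big)^2\le\tfrac12b^4N+b^2L^2|s|^2\le2L^2N .
\end{equation}
Let $\Xi=\max_\sigma|H_\Gamma(\sigma)-L^2H_\Gamma(s)|$. There are at most $4^N$ configurations, so $\E\Xi\le3LN$. Define the penalized ground state energy
\[
M(\Gamma,a)=\frac1N\E\max_{s\in\Sigma^V}\left\{H_\Gamma(s)-a|s|^2\right\}\ge0 .
\]
Since $|\log W(s)|\le\Xi$ and \eqref{e.Z} has at most $3^N$ terms,
\begin{equation}\label{e.crude}
\left|F^\EA(\Gamma)-L^2M(\Gamma,\kappa)\right|\le5L .
\end{equation}
We write $\varphi$ for the standard Gaussian density and $\bar\Phi(t)=\int_t^\infty\varphi$ for its tail.

\subsection{The complete graph}

Set
\[
a_*=\inf\Big\{a:\ \lim_{N\to\infty}M(\K_N,a)=0\Big\}.
\]
Define $\gamma$ on $(0,1)$ by $\gamma(\bar\Phi(t))=\varphi(t)/\sqrt{\bar\Phi(t)}$. It extends continuously with $\gamma(0)=\gamma(1)=0$.

\begin{lemma}\label{l.SF}
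There are random variables $e_N\ge0$ with $\E e_N=o(N)$ such that
\begin{equation}\label{e.SF}
H_{\K_N}(s)\le\sqrt\nu\,\gamma\Big(\frac{|s|^2}{\nu N}\Big)|s|^2+e_N,\qquad\forall s\in\Sigma^N .
\end{equation}
Moreover, $\gamma\le0.639$, and thus $a_*\le0.639\sqrt\nu$.
\end{lemma}

\begin{proof}
If $|s|^2=|s'|^2=j$, then
\[
\E\big(H_{\K_N}(s)-H_{\K_N}(s')\big)^2\le\frac{j^2-(s\cdot s')^2}{N-1}\le\frac j{N-1}|s-s'|^2 .
\]
By the Sudakov--Fernique inequality, with $g$ a standard Gaussian vector,
\[
\E\max_{|s|^2=j}H_{\K_N}(s)\le\sqrt{\frac j{N-1}}\ \E\max_{|s|^2=j}g\cdot s .
\]
The right side vanishes if $j=0$ or $j=\nu N$. Otherwise, choose $t$ with $\bar\Phi(t)=j/(\nu N)$. If $\nu=1$, then $g\cdot s\le jt+\sum_i(g_i-t)_+$. If $\nu=2$, the same holds with $|g_i|$ in place of $g_i$. In both cases the bound has expectation $\nu N\varphi(t)$. So the expected maximum is at most $\sqrt\nu\,\gamma(j/(\nu N))\,j+O(1)$. Gaussian concentration and a union bound over $j$ give \eqref{e.SF} with $\E e_N=O(\sqrt{N\log N})$.

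Let $\lambda=\varphi/\bar\Phi$. The logarithmic derivative of $\varphi^2/\bar\Phi$ is $\lambda(t)-2t$. This is decreasing, since $1-\lambda'(t)$ is the variance of a standard Gaussian conditioned to exceed $t$. It is positive at $0$. It is negative at $0.62$, since $\varphi(0.62)<0.32919$ and $\bar\Phi(0.62)>0.2676$. At its zero $t_*\in(0,0.62)$, we get
\[
\max\gamma^2=2t_*\varphi(t_*)\le1.24\,\varphi(0.62)<0.4082<0.639^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{p.SK}
If $\kappa>\max\{a_*,1/2\}$, then $f_\SK\le b^4/4+2e^{-L^2/200}$ for all large $L$.
\end{proposition}

\begin{proof}
Fix $a\in(a_*,\kappa)$. Fix $\rho_0>0$ such that $\sqrt\nu\,\gamma(\rho/\nu)\le\kappa-1/2$ for $\rho\le\rho_0$. Let $e_N'=e_N+\max_s\{H_{\K_N}(s)-a|s|^2\}$, so that $\E e'_N=o(N)$. Then
\[
H_{\K_N}(s)-\kappa|s|^2\le e_N'-
\begin{cases}|s|^2/2&\text{if }|s|^2\le\rho_0N,\\ (\kappa-a)\rho_0N&\text{otherwise.}\end{cases}
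\]
Take $L$ so large that $(\kappa-a)\rho_0L^2\ge4L+\log3$. By \eqref{e.Z},
\[
Z\le e^{L^2e_N'}\big(Z_0+e^{\Xi-4LN}\big),\qquad Z_0=\sum_{s\in\Sigma^N}e^{-L^2|s|^2/2}\,W(s).
\]
Consequently,
\[
\E\log Z\le L^2\E e_N'+\log(1+\E Z_0)+\E(\Xi-4LN)_+ .
\]
The last term tends to zero, by $\E\Xi\le3LN$ and Gaussian concentration. The first inequality in \eqref{e.var} gives
\[
\E Z_0\le e^{b^4N/4}\big(1+2e^{-(1-b^2)L^2/2}\big)^N .
\]
Divide by $N$ and send $N\to\infty$.
\end{proof}

\subsection{Product graphs}

We first show that a paramagnet in a weak random field attains its annealed free energy, up to an error quadratic in the variances of the field.

\begin{lemma}\label{l.para}
Let $B$ be a symmetric $n\times n$ matrix with nonnegative entries, zero diagonal and $\|B\|\le1$. Let $w\in[0,\infty)^n$, and set $Q(\tau)=\frac12b^4\,\tau\cdot B\tau+w\cdot\tau$. Let $X$ be a centered Gaussian process on $\{\pm1\}^n$ with $\E X(\eps)X(\eps')=Q(\eps\eps')$, where the product $\eps\eps'$ is coordinatewise. Then, for an absolute constant $C$,
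\[
\E\log\Av_\eps e^{X(\eps)}\ge\tfrac12Q(\one)-C\left(\tr B^2+|w|^2\right).
\]
\end{lemma}

\begin{proof}
Let $D(t)=tQ(\one)/2-\E\log\Av e^{\sqrt tX}$ for $t\in[0,1]$, and let $\la\cdot\ra_t$ be the corresponding Gibbs measure. Then $D(0)=0$, and Gaussian integration by parts gives $D'(t)=\frac12\E\la Q(\eps\eps')\ra_t$. Put $\lambda=0.01$, so that $\theta=(1+\lambda)b^4<1$. Applying Jensen's inequality first to $\la\cdot\ra_t$ and then to $\E$, we get
\begin{align*}
2\lambda D'(t)&\le\E\log\big\langle e^{\lambda Q(\eps\eps')}\big\rangle_t\\
&\le\log\E\Av_{\eps,\eps'}e^{\sqrt t(X(\eps)+X(\eps'))+\lambda Q(\eps\eps')}-2\E\log\Av e^{\sqrt tX}\\
&=\log\Av_\tau e^{(t+\lambda)Q(\tau)}+2D(t).
\end{align*}
The polynomial $Q$ has nonnegative coefficients. The moments of a uniform sign are nonnegative and at most those of a standard Gaussian. Expanding the exponential, we obtain for a standard Gaussian vector $g$
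\[
\Av_\tau e^{(t+\lambda)Q(\tau)}\le\E e^{(1+\lambda)Q(g)}=\det(I-\theta B)^{-1/2}\exp\Big(\frac{(1+\lambda)^2}2\,w\cdot(I-\theta B)^{-1}w\Big).
\]
The Gaussian series converges absolutely because $\theta<1$. Since $\tr B=0$, the logarithm of the right side is at most $C(\tr B^2+|w|^2)$. Gronwall's inequality gives the same bound on $D(1)$ with a larger constant.
\end{proof}

The next proposition is the main construction. Condition \eqref{e.balance} compares the two gains described in the introduction with the cost $\kappa$.

\begin{proposition}\label{p.product}
Let $\Gamma=\Gamma_1\times\Gamma_2$, where $\Gamma_1$ and $\Gamma_2$ have degrees $\Delta_1$ and $\Delta_2$. Set $\Delta=\Delta_1+\Delta_2$ and $u=\sqrt{\Delta_1/\Delta}$. Suppose that $a>0$ and $\mu\in(0,1]$ satisfy
\begin{equation}\label{e.balance}
au+\frac{b^2}2(1-u^2)\ge\kappa
\end{equation}
and $uM(\Gamma_1,a)\ge\mu$. Then, for an absolute constant $C_0\ge1$,
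\[
F^\EA(\Gamma)\ge\frac{b^4}4+\frac{\mu^2}{4C_0}-\frac1{L^2}-\frac{C_0L^4}\Delta .
\]
\end{proposition}

\begin{proof}
Let $V_1$ and $V_2$ be the vertex sets, and let $p\in(0,1)$. Choose $U\subseteq V_2$ by keeping each vertex with probability $p$, independently of each other and of the disorder.

The edges inside the layer $V_1\times\{y\}$ contribute $uH_y$ to $H_\Gamma$, where $H_y$ is a copy of $H_{\Gamma_1}$. For $y\in U$, let $s_y\in\Sigma^{V_1}$ maximize $H_y(\cdot)-a|\cdot|^2$, with ties broken by a fixed rule. Let $s$ equal $s_y$ on these layers and vanish on $O=V_1\times(V_2\setminus U)$. Let $S$ be the support of $s$.

In \eqref{e.Z} we keep only this $s$, and apply Jensen's inequality to the average over the signs outside $O$. This gives
\begin{equation}\label{e.trial}
\log Z\ge L^2\big(H_\Gamma(s)-\kappa|S|\big)+\log\Av_{\eps\in\{\pm1\}^O}e^{X(\eps)},
\end{equation}
where, with sums over edges,
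\[
X(\eps)=\frac{b^2}{\sqrt\Delta}\sum_{\{i,j\}\subseteq O}g_{ij}\eps_i\eps_j+\frac{bL}{\sqrt\Delta}\sum_{i\in S,\ j\in O}g_{ij}s_i\eps_j .
\]
The couplings between layers are independent of $s$, so $\E H_\Gamma(s)=u\,\E\sum_{y\in U}H_y(s_y)$.

Condition on $U$ and on the couplings inside the chosen layers. None of these couplings appears in $X$. So Lemma~\ref{l.para} applies, with $B$ the restriction of $A$ to $O$ and $w_j=b^2L^2(A\one_S)_j$. We have $\tr B^2\le N/\Delta$ and
\[
\tfrac12Q(\one)=\frac{b^4}4\,\one_O\cdot A\one_O+\frac{b^2L^2}2\,\one_S\cdot A\one_O .
\]

We now average over the conditioning. Since $\E|V\setminus O|=pN$, we have $\E[\one_O\cdot A\one_O]\ge(1-2p)N$. A site $i$ has $\Delta_2$ neighbors in other layers. Each lies in $O$ with probability $1-p$, independently of the event $\{i\in S\}$. Since $\E|S|\le pN$,
\[
\E[\one_S\cdot A\one_O]=(1-u^2)(1-p)\E|S|\ge(1-u^2)\E|S|-p^2N .
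\]
For $j=(x,y)\in O$, the number $\Delta(A\one_S)_j$ is at most the number of neighbors of $y$ in $U$. The latter is binomial with parameters $\Delta_2$ and $p$. Hence $\E|w|^2\le L^4(p^2+1/\Delta)N$.

Inserting these estimates into \eqref{e.trial}, we get for an absolute constant $C_0\ge1$
\begin{align*}
F^\EA(\Gamma)\ge{}&\frac{b^4}4+\frac{L^2}N\,\E\sum_{y\in U}\Big(uH_y(s_y)+\Big(\frac{b^2}2(1-u^2)-\kappa\Big)|s_y|^2\Big)\\
&-p-C_0L^4\Big(p^2+\frac1\Delta\Big).
\end{align*}
By \eqref{e.balance}, each summand is at least $u(H_y(s_y)-a|s_y|^2)$. So the second term is at least $pL^2uM(\Gamma_1,a)\ge pL^2\mu$. Take $p=\mu/(2C_0L^2)$.
\end{proof}

\subsection{The energy of a layer}

To use Proposition~\ref{p.product}, we need a lower bound on the ground state energy of a Cartesian power.

\begin{proposition}\label{p.layer}
Let $\Sigma=\{0,1\}$. For all $a,t\in\R$,
\[
\liminf_{d\to\infty}\ \inf_\Lambda M(\Lambda^d,a)\ge\varphi(t)\sqrt{\varphi(t)^2+\bar\Phi(t)^2}-a\bar\Phi(t).
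\]
\end{proposition}

\begin{proof}
Let $r$ be the degree of $\Lambda$, so that $\Delta=rd$. Fix an integer $K$. All estimates below are uniform in $\Lambda$ and in the vertices involved.

\emph{Step 1. Sums over paths.} The \emph{direction} of an edge is the coordinate that it changes. By a \emph{path} we mean a walk whose edges have distinct directions. Set $Y_0(i)=1$ and, for $1\le l\le K$,
\[
Y_l(i)=\Delta^{-l/2}\sum_{\text{paths }(i=i_0,i_1,\dots,i_l)}g_{i_0i_1}\cdots g_{i_{l-1}i_l}.
\]
There are $r^ld(d-1)\cdots(d-l+1)$ such paths. Paths are self-avoiding, so distinct paths from $i$ have distinct edge sets and give orthonormal monomials. Hence $\E Y_l(i)Y_{l'}(i)=\delta_{ll'}+O(1/d)$.

A superscript, as in $Y_l^\alpha$ or $Y_l^{\alpha\beta}$, means that we omit the paths that use any of the listed directions. This omits a fraction $O(1/d)$ of the paths, and so changes $Y_l(i)$ by $O(d^{-1/2})$ in $L^2$. The same holds in $L^4$, by hypercontractivity for Gaussian polynomials of bounded degree.

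\emph{Step 2. The vector $(Y_l(i))_{1\le l\le K}$ converges in law to a standard Gaussian vector.} Let $\alpha(j)$ be the direction of the edge $\{i,j\}$. Then
\begin{equation}\label{e.rec}
Y_l(i)=\Delta^{-1/2}\sum_{j\sim i}g_{ij}\,Y_{l-1}^{\alpha(j)}(j),
\end{equation}
and $Y_{l-1}^{\alpha(j)}(j)$ involves no edge incident to $i$. Given the couplings not incident to $i$, the vector is therefore centered Gaussian. The $(l,l')$ entry of its covariance is
\[
\frac1\Delta\sum_{j\sim i}T_j,\qquad T_j=Y_{l-1}^{\alpha(j)}(j)\,Y_{l'-1}^{\alpha(j)}(j).
\]
We have $\E T_j=\delta_{ll'}+O(1/d)$ and $\E T_j^2=O(1)$.

Suppose that $\alpha=\alpha(j)$ and $\beta=\alpha(j')$ differ. Replacing all superscripts in $T_j$ and $T_{j'}$ by $\alpha\beta$ changes them by $O(d^{-1/2})$ in $L^2$. It also makes them independent: the remaining paths keep the coordinates $\alpha$ and $\beta$ fixed, and $j$ and $j'$ differ in these coordinates. Thus $\operatorname{Cov}(T_j,T_{j'})=O(d^{-1/2})$. The pairs with $\alpha(j)=\alpha(j')$ form a fraction $1/d$ of all pairs. So the conditional covariance tends to the identity in $L^2$, which proves the claim.

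\emph{Step 3. The trial configuration.} Take $c_1,\dots,c_K$ with $\sum_lc_l^2=1$, and a smooth $f:\R\to[0,1]$ with bounded first and second derivatives. Set $X_i=\sum_lc_lY_l(i)$ and $s_i=f(X_i)$. The function $H_\Gamma(s)-a\sum_is_i$ is affine in each coordinate, so its maxima over $[0,1]^V$ and $\{0,1\}^V$ agree. We may therefore use $s$ to bound $M(\Lambda^d,a)$ from below. By Step~2, $\E s_i\to\E f(z)$, where $z$ is a standard Gaussian.

For an edge $\{i,j\}$ of direction $\alpha$, put $B_{ji}=\sum_lc_lY_{l-1}^\alpha(j)$. By \eqref{e.rec}, $\partial X_i/\partial g_{ij}=\Delta^{-1/2}B_{ji}$. Integration by parts gives
\begin{equation}\label{e.ibp}
\sqrt\Delta\,\E[g_{ij}s_is_j]=\E\big[f'(X_i)B_{ji}f(X_j)\big]+\E\big[f'(X_j)B_{ij}f(X_i)\big].
\end{equation}
In the first term, replace $X_i$ by $X_i^\alpha=\sum_lc_lY^\alpha_l(i)$, and likewise for $X_j$. The error is $O(d^{-1/2})$. Now $X_i^\alpha$ is independent of $(B_{ji},X_j^\alpha)$, since $i$ and $j$ differ in coordinate $\alpha$. Let $z_1,\dots,z_K$ be independent standard Gaussians. By Step~2 and the $L^2$ bound on $B_{ji}$, the first term in \eqref{e.ibp} converges to
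\begin{align*}
J&=\E f'(z)\ \E\Big[\Big(c_1+\sum_{l<K}c_{l+1}z_l\Big)f\Big(\sum_{l\le K}c_lz_l\Big)\Big]\\
&=\E f'(z)\Big(c_1\,\E f(z)+\E f'(z)\sum_{l<K}c_lc_{l+1}\Big).
\end{align*}
So does the second. There are $N\Delta/2$ edges, and hence $N^{-1}\E H_\Gamma(s)\to J$. The lower limit in the statement is thus at least $J-a\E f(z)$.

Finally, let $f$ tend to the indicator of $(t,\infty)$. Then $\E f(z)\to\bar\Phi(t)$ and $\E f'(z)=\E[zf(z)]\to\varphi(t)$. For $\omega\in(0,\pi/2)$, take $c_l$ proportional to $(\sin\omega)^{l-1}$ and send $K\to\infty$. Then $c_1\to\cos\omega$ and $\sum_lc_lc_{l+1}\to\sin\omega$. So $J$ tends to $\varphi(t)(\bar\Phi(t)\cos\omega+\varphi(t)\sin\omega)$, and we maximize over $\omega$.
\end{proof}

\subsection{Proof of Theorems~\ref{t.EA} and~\ref{t.sym}}

\begin{proof}[Proof of Theorem~\ref{t.EA}]
Take $\Sigma=\{0,1\}$ and $\kappa=0.64$. By Lemma~\ref{l.SF} and Proposition~\ref{p.SK}, we have $f_\SK\le b^4/4+2e^{-L^2/200}$ for large $L$.

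At $t=0.35$, we have $\varphi(t)>0.3752$ and $0.3631<\bar\Phi(t)<0.3632$. Hence
\[
\varphi(t)\sqrt{\varphi(t)^2+\bar\Phi(t)^2}>0.539\,\bar\Phi(t).
\]
With $a=0.538$, Proposition~\ref{p.layer} gives $M(\Lambda^{d_1},a)\ge3\cdot10^{-4}$ for all large $d_1$ and all $\Lambda$.

Write $\Lambda^d=\Lambda^{d_1}\times\Lambda^{d-d_1}$ with $d_1=\lfloor0.54^2d\rfloor$. Then $u=\sqrt{d_1/d}\to0.54$, and
\[
0.538\cdot0.54+0.495\,(1-0.54^2)=0.641178>\kappa .
\]
So Proposition~\ref{p.product} applies with $\mu=10^{-4}$ for all large $d$. Since $\Delta\ge d$,
\[
F^\EA(\Lambda^d)-f_\SK\ge\frac{\mu^2}{4C_0}-\frac1{L^2}-2e^{-L^2/200}-\frac{C_0L^4}d .
\]
The theorem follows with $c=\mu^2/(8C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.sym}]
Take $\Sigma=\{-1,0,1\}$. Lemma~\ref{l.SF} gives $a_*<0.91<b^2$. On $\K_N$, choose signs one at a time, each aligned with the field from the earlier ones. The expected energy per site tends to $\frac23\sqrt{2/\pi}$, so $a_*\ge\frac23\sqrt{2/\pi}>1/2$. For $u_*=a_*/b^2\in(0,1)$,
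\[
a_*u_*+\frac{b^2}2(1-u_*^2)=a_*+\frac{(b^2-a_*)^2}{2b^2}>a_* .
\]
We can therefore fix $0<a<a_*<\kappa'$ with $au_*+\frac12b^2(1-u_*^2)>\kappa'$. Set $M_d=\limsup_{\ell\to\infty}M(C_\ell^d,a)$.

Suppose first that $\limsup_dM_d>0$. Take $\kappa=\kappa'$, and fix $\mu\in(0,1]$ with $\mu<u_*\limsup_dM_d$. Apply Proposition~\ref{p.product} to $C_\ell^{d_1}\times C_\ell^{d-d_1}$ with $d=\lceil d_1/u_*^2\rceil$, along sequences of $\ell$ and then of $d_1$ that realize the upper limits. This gives
\[
\limsup_{d\to\infty}F^\EA(\Z^d)\ge\frac{b^4}4+\frac{\mu^2}{4C_0}-\frac1{L^2}.
\]
By Proposition~\ref{p.SK}, the right side exceeds $f_\SK$ for large $L$.

Suppose instead that $M_d\to0$, and take $\kappa=a$. Since $a<a_*$, the number $\delta=\limsup_NM(\K_N,a)$ is positive. By \eqref{e.crude}, for large $L$,
\[
\limsup_{d\to\infty}F^\EA(\Z^d)\le5L<\delta L^2-5L\le f_\SK .
\]
In both cases, $F^\EA(\Z^d)$ does not converge to $f_\SK$.
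\end{proof}

\end{document}
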